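# Mutation, intrinsic noise and a sharp threshold for cycles of co-operation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ players who use always co-operate, always defect or costly tit-for-tat in a prisoner's dilemma of $m$ rounds, with mutation rate $u$. Cycles of co-operation coexist in this model with a stable defecting state, and neither the deterministic equations nor the system-size expansion can tell which of the two is selected. We settle this question for long games and four standard update rules, acting on payoffs per round. If $m\to\infty$, $mu\to0$ and $N\gg(m\ln u)^2$, there is a sharp threshold $u_S=\mathrm{const}/(m^3\ln m)$, with an explicit constant. Below it the stationary distribution concentrates on defection. Above it the fraction of defectors tends to zero, although defection is the only strict Nash equilibrium. The mixed fixed point becomes stable only at a much larger rate, of order $m^{-2}$. Between these two rates, for large fixed $m$ and $N\to\infty$, the stationary distribution concentrates on periodic orbits. For large $m$ we also prove that deterministic limit cycles exist, and for three of the rules we find the lower border of the limit-cycle region to leading order in $\ln u$.

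## I. Introduction

Large populations are usually described by differential equations, with Gaussian corrections for demographic noise [1]. This description is local. When the equations have several attractors, rare fluctuations carry a finite population from one to another. The long-run outcome then depends on events that the Gaussian theory does not capture.

A basic model for the evolution of co-operation [2] has this feature. Imhof, Fudenberg and Nowak [3] considered the iterated prisoner's dilemma (PD) with the strategies always co-operate (AllC), always defect (AllD) and tit-for-tat (TFT), the last of which pays a complexity cost. They found that finite populations cycle through the three strategies and can co-operate most of the time. Bladon, Galla and McKane [4] mapped the deterministic phase diagram for four update rules and computed the spectra of quasi-cycles. They observed limit cycles coexisting with a stable state near AllD. They left open a proof that these cycles exist, and the position of the border at which they disappear. Their phase diagram also raises a more basic question: which attractor does a large population occupy in the long run?

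Existing results do not appear to answer it. The rare-mutation theory [5] keeps only homogeneous states, and so does not contain the limit cycles. Toupo, Rand and Strogatz [6] studied Hopf and homoclinic bifurcations for various mutation patterns, but in infinite populations. Simulations with larger strategy spaces show that mutation can promote co-operation [7,8]. Large-deviation theory reduces the choice between attractors to a control problem [9,10]. This is readily solved for two strategies [11,12], but the present dynamics is two-dimensional and irreversible.

Here we solve the problem for long games and large populations. The outcome switches from defection to co-operation at an explicit mutation rate of order $1/(m^3\ln m)$. Co-operation can collapse only after AllC has displaced nearly all TFT players. This is slow, and a successful defector arriving too early restores TFT. A collapse therefore needs a long interval without a successful defector, and we calculate how improbable such an interval is.

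Several ingredients have a history. That perturbations can stabilize a line of equilibria is a theme of Binmore and Samuelson [13]. Our final comparison of escape times follows the radius–coradius argument of Ellison [14]. We also use exponential drift bounds [15], Hofbauer's monomial Dulac functions [16], and the delayed departure of orbits from a line of fixed points [17].

Section II defines the model. Section III treats the limit cycles and their border, and Sec. IV establishes the selection threshold. Section V discusses the results. The four stochastic estimates are proved in the appendices.

## II. Model and definitions

### A. Iterated PD

Fix PD payoffs $T>R>P>S>0$ and a complexity cost $c>0$, and put $\varepsilon=1/m$. We label AllC, AllD and TFT by $1,2,3$. Their numbers are $n_i$, and their frequencies are $(x_1,x_2,x_3)=(x,y,z)$. The payoff matrix of [3,4], divided by $m$, is

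$$
(a_{ij})=\begin{pmatrix}R&S&R\\ T&P&P+\varepsilon(T-P)\\ R-\varepsilon c&P-\varepsilon(c+P-S)&R-\varepsilon c\end{pmatrix}.
$$

We allow self-interaction, so that $\pi_i=\sum_ja_{ij}x_j$, and write $\bar\pi=\sum_ix_i\pi_i$. Then

$$
\begin{aligned}
\pi_3-\pi_1&=(1-\varepsilon)(P-S)y-\varepsilon c,\\
\pi_3-\pi_2&=(R-P)z-(T-R)x-\varepsilon[c+(P-S)y+(T-P)z].
\end{aligned}\tag{1}
$$

At $\varepsilon=0$, defectors can invade the edge $y=0$ precisely when $x>x^*=(R-P)/(T-P)$. We put $z^*=1-x^*$.

### B. Microscopic dynamics

As in [4], a player of type $i$ is replaced by one of type $j\ne i$ at rate $NW_{ij}$, where

$$
W_{ij}=(1-3u)x_ix_jg_{ji}+ux_i\gamma_i,\qquad \gamma_i=\sum_lx_lg_{li}.\tag{2}
$$

The four update rules are given in the table.

| Rule | $2g_{ji}$ | $\chi(s)$ | $\rho$ | $p$ |
|---|---|---|---|---|
| Moran | $\pi_j/\bar\pi$ | $s$ | $2\bar\pi$ | $\frac{T-R}{T}$ |
| Linear Moran | $1+(\pi_j-\bar\pi)/\Delta$ | $s$ | $2\Delta$ | $\frac{T-R}{\Delta+T-R}$ |
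| Local | $1+(\pi_j-\pi_i)/\Delta$ | $s$ | $\Delta$ | $\frac{2(T-R)}{\Delta+T-R}$ |
| Fermi | $1+\tanh\frac{\pi_j-\pi_i}{2}$ | $2\tanh\frac s2$ | $2$ | $1-e^{-(T-R)}$ |

Here $\Delta$ is a fixed constant, large enough to keep every $g_{ji}$ bounded away from zero. In the notation of [4], the Moran process has selection strength $w=1$ and the Fermi process has $w=1/m$. All four rules satisfy

$$
g_{ji}-g_{ij}=\chi(\pi_j-\pi_i)/\rho,\qquad \sum_ix_i\gamma_i=\tfrac12 .
$$

Let $\rho_C$ and $\rho_D$ be the values of $\rho$ at AllC and AllD, and put $\sigma=c/\rho_C$. Note that $\rho=\rho_C+O(y+\varepsilon)$. The number $p$ is $1-g_{12}/g_{21}$ evaluated at AllC. It is the probability that a single defector establishes itself in an infinite AllC population.

For $u>0$ the chain has a unique stationary distribution $\Pi$. We denote its generator by $L$. The total jump rate is at most $N/2$. The count $n_j$ rises and falls at the rates

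$$
U_j=n_jb_j+Nu(\tfrac12-x_j\gamma_j),\qquad D_j=n_j(d_j+2u\gamma_j),\tag{3}
$$

with $b_j=(1-3u)\sum_{i\neq j}x_ig_{ji}$ and $d_j=(1-3u)\sum_{i\ne j}x_ig_{ij}$. The deterministic dynamics is

$$
\dot x_j=(1-3u)x_jr_j+u(\tfrac12-3x_j\gamma_j),\qquad r_j=\frac1\rho\sum_ix_i\chi(\pi_j-\pi_i).\tag{4}
$$

Each difference $r_j-r_i$ equals $\pi_j-\pi_i$ times a smooth positive function.

### C. Estimates when TFT is rare

Limits are taken along an arbitrary sequence of parameters with $m\to\infty$ and $0<u=o(\varepsilon)$. Inequalities are asserted far enough along the sequence. We fix a tolerance $\delta\in(0,1)$ and two sufficiently small constants $z_0$ and $\eta$. The letters $k$ and $K$ denote positive constants independent of $m,N,u$. In the error terms $Kz_0$ and $K\eta$, the constant is also independent of $z_0$ and $\eta$.

For $z\le z_0$, Eqs. (1) and (4) give

$$
r_2-r_1\ge k,\qquad r_1\le-ky+K\varepsilon z,\qquad r_3\ge y(kz-Kx-K\varepsilon)-\sigma\varepsilon-K\varepsilon^2.\tag{5}
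$$

For $z\le\eta\varepsilon$ they also give $r_3\le Kxy-k\varepsilon$.

Set $V_\pm=\ln z\pm Bx$, with $B$ large enough that $Bxr_1$ outweighs the terms $Kxy$. Mutation contributes $u/(2z)+O(u)$ to $\dot V_\pm$. Consequently

$$
\dot V_-\ge ky(1-y)-(\sigma+Kz_0)\varepsilon\quad\text{if }\varepsilon\ln m\le z\le z_0,\tag{6}
$$

$$
\dot V_+\le-k\varepsilon\quad\text{if }\eta^2\varepsilon\le z\le\eta\varepsilon\text{ and }u=o(\varepsilon^2).\tag{7}
$$

We take $\ln(1/\eta)\ge B+2$, so that an upward crossing of the band in (7) raises $V_+$ by at least $2$. Finally, let

$$
z_s=\varepsilon\,\frac{c+P-S}{R-P}.
$$

To leading order, this is the frequency that TFT needs in order to invade AllD.

## III. Results of the deterministic analysis

Define

$$
u_H=\frac{2c^2(R-P)}{\rho_C(P-S)(T-P)}\,\frac1{m^2},\qquad u_L=\exp\Big[-\frac{\chi(T-R)}{c}\,m\ln m\Big].
$$

**Theorem 1.** *Let $m\to\infty$ with $0<u=O(m^{-2})$. For large $m$, Eq. (4) has the following properties.*

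*(a) The region $z\ge\varepsilon\ln m$ contains exactly one fixed point, which tends to $(x^*,0,z^*)$. It is repelling if $u\le(1-\delta)u_H$ and attracting if $u\ge(1+\delta)u_H$.*

*(b) If $u_L^{1-\delta}\le u\le(1-\delta)u_H$, there is a limit cycle. Every nonconstant orbit whose initial $z$ exceeds a given positive constant tends to a periodic orbit.*

*(c) For the Moran, linear Moran and local processes, there is no periodic orbit if $u\le u_L^{1+\delta}$.*

### A. The limiting flow and the growth of areas

We call Eq. (4) with $\varepsilon=u=0$ the *limiting flow*. We first show that each of its orbits with $y,z>0$ converges to a point with $y=0$ and $x<x^*$.

The ratio $x/z$ decays at a rate of at least $ky$. Suppose that $\int y\,dt=\infty$. Then $x/z\to0$, so eventually $\pi_3-\pi_2\ge kz$ and $\pi_3\ge\pi_1$. From then on $z$ increases and $y/z$ decays exponentially, a contradiction. Hence $\int y\,dt<\infty$. Since the speed is $O(y)$, the orbit converges to a point with $y=0$. If this point had $x\ge x^*$, then $x/z>x^*/z^*$ at all times. Equation (1) would give $\pi_2>\pi_3\ge\pi_1$, and $y$ would increase, which is impossible.

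Next consider a density $\mu=\rho\,\omega/(xyz)$, where $\omega$ is a monomial with real exponents. Up to the factor $1-3u$, the selection field is

$$
v=\rho^{-1}\sum_{i<j}x_ix_j\chi(\pi_j-\pi_i)(e_j-e_i).
$$

The third coordinate is constant in the direction $e_j-e_i$, so

$$
\frac{\operatorname{div}(\mu v)}{\mu}=\mathcal A+\sum_jx_jr_j\,\partial_j\ln\omega,\tag{8}
$$

where

$$
\mathcal A=\frac1\rho\sum_{i<j}x_ix_j\chi'(\pi_j-\pi_i)(a_{ii}+a_{jj}-a_{ij}-a_{ji}).
$$

The last factor is $R+P-S-T$ for the pair $(1,2)$, zero for $(1,3)$, and $R-P+O(\varepsilon)$ for $(2,3)$. Therefore

$$
\frac{\mathcal A}{y}\to\frac{(R-P)(P-S)}{\rho_C(T-P)}>0\quad\text{as }(x,y,\varepsilon)\to(x^*,0,0).\tag{9}
$$

Mutation adds $O(u/x+u/y+u/z)$ to (8). Near $(x^*,0,z^*)$, with $\omega=1$, it adds $-u/(2y)+O(u)$.

### B. Mixed fixed point and limit cycles

Let $\Psi=V_-+\beta\varepsilon\ln y$, with $\beta=(1+\delta/2)c/\chi(T-R)$. We claim that $\dot\Psi>0$ in the strip $\varepsilon\ln m\le z\le z_0$. For $y\le z_0$ this follows from (6), because $\beta r_2\ge(1+\delta/2)\sigma-Kz_0$. For $y>z_0$, the term $ky(1-y)\ge kz_0\varepsilon\ln m$ dominates all negative terms. In particular, the strip contains no fixed point.

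Consider a fixed point with $z\ge z_0$. By Sec. III A, $y\to0$. Equation (4) gives $r_3=O(u)$ and $r_1\le Ku$, so $y\ge k\varepsilon$ by (1). Then $r_2=O(u/y)\to0$, whence $x\to x^*$. Now $r_1-r_3=O(u)$, and so $y\sim\varepsilon c/(P-S)$.

In the variables $(x,y/\varepsilon)$, the equations $\dot x/\varepsilon=\dot y/\varepsilon=0$ converge in $C^1$ to a system with a nondegenerate zero at $(x^*,c/(P-S))$. This gives existence and uniqueness.

In the variables $(x,y)$, the Jacobian has diagonal entries $O(\varepsilon)$. Its off-diagonal entries are asymptotic to $-x^*z^*(P-S)/\rho_C$ and $y(T-P)/\rho_C$, so its determinant is positive. At a fixed point the trace equals the divergence with respect to any density. By (9) it is

$$
\frac{(R-P)(P-S)}{\rho_C(T-P)}\,y-\frac u{2y}+o(\varepsilon).
$$

This proves (a).

For (b), note that $y\ge ku$ after one unit of time. If $z_0$ is small enough, the orbits in question still have $z\ge z_0$ at that moment. On any later excursion into the strip $\Psi$ increases, so

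$$
\ln z\ge\ln z_0-B+\beta\varepsilon\ln(ku)\ge-K-(1+\tfrac\delta2)(1-\delta)\ln m>\ln(\varepsilon\ln m).
$$

The orbit thus stays in a compact region whose only fixed point is repelling. By the Poincaré–Bendixson theorem its limit set is a periodic orbit. Orbits leaving the fixed point are not themselves periodic, so they approach a limit cycle. ∎

### C. The lower border

To prove (c), take $\chi(s)=s$ and $u\le u_L^{1+\delta}$, and suppose that $\Gamma$ is a periodic orbit. All coordinates are at least $ku$ on $\Gamma$.

*Step 1: $z>\eta^2\varepsilon$ on $\Gamma$.* In the corner $\{x\le\varepsilon,\ z\le2z_s\}$ the ordinary divergence is $r_1+o(1)<0$. By Bendixson's criterion, $\Gamma$ does not lie in this corner. If $z\le\eta^2\varepsilon$ somewhere on $\Gamma$, then (7) keeps $z<\eta\varepsilon$ everywhere on it. At a maximum of $x/y$, (5) then forces $x\le Ku$. This places $\Gamma$ in the corner, a contradiction.

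*Step 2: for small fixed $\zeta>0$, $\Gamma$ contains a point with $y<u^{1-2\zeta}$.* With $\omega=1/z$, the right side of (8) is

$$
\frac{\sum_ix_ia_{ii}-\pi_3}{\rho}=\frac{\varepsilon[c(x+y)+(P-S)y]}{\rho}.
$$

This dominates the mutation terms on the convex set $\{x\ge u^\zeta,\ y\ge u^{1-2\zeta},\ z\ge\eta^2\varepsilon\}$. By Dulac's criterion $\Gamma$ leaves that set. We may therefore assume that it contains a point with $x<u^\zeta$.

This inequality persists while $z\le2z_s$. Since $\Gamma$ does not lie in the corner, it contains a point with $x<u^\zeta$ and $z\ge2z_s$. From there,

$$
\frac d{dt}\frac xz\le K\varepsilon\,\frac xz+\frac{Ku}\varepsilon,
$$

so $x/z\le u^{\zeta/2}$ for a time $\varepsilon^{-1/2}\ln(1/u)$. During this time, and while $z\ge3z_s/2$, we have $\pi_3-\pi_2\ge kz$ and

$$
\frac d{dt}\frac yz\le-k\min\Big(\frac yz,1\Big)+\frac{Ku}\varepsilon .
$$

The decrease of $y/z$ preserves $z\ge3z_s/2$. It brings $y$ below $Ku/\varepsilon<u^{1-2\zeta}$ within the shorter time $K/\varepsilon+K\ln(1/u)$.

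*Step 3.* Start from the point found in Step 2. While $y\le\varepsilon^2$, the quantity $\ln(x/z)$ grows at rate at least $(1-o(1))\sigma\varepsilon$. By Step 1 this can last at most a time $t=K\ln(1/u)/\varepsilon$. At most $(1+o(1))\ln m/(\sigma\varepsilon)$ of it is spent with $x/z\ge x^*/2$. Before that stage $r_2<0$, and during it $r_2\le(1+o(1))(T-R)/\rho_C$. Since $\dot y\le\max(r_2,0)\,y+u$,

$$
y\le(u^{1-2\zeta}+ut)\,u_L^{-1-o(1)}\le u^{1-2\zeta-1/(1+\delta)-o(1)}=o(\varepsilon^2)
$$

for small $\zeta$. Thus $y$ never reaches $\varepsilon^2$, and $z$ falls below $\eta^2\varepsilon$. This contradicts Step 1. ∎

## IV. Stochastic effects and the selection threshold

For $u=o(m^{-2})$, Eqs. (5) and (7) show that the deterministic dynamics also traps orbits near AllD. The competition with the co-operative attractor is decided at

$$
u_S=\frac{2c\,(c+P-S)^2}{p\,\rho_C\,\rho_D\,(R-P)}\;\frac1{m^3\ln m}.\tag{10}
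$$

**Theorem 2.** *For any of the four rules, let $m\to\infty$, $mu\to0$ and $N/(m\ln u)^2\to\infty$. Fix $\delta\in(0,1)$.*

*(a) If $u\le(1-\delta)u_S$, then eventually*

$$\Pi(y<1-K/m)\le e^{-kN/m^2}.$$

*(b) If $u\ge(1+\delta)u_S$, the stationary mean of $y$ tends to zero. Moreover, there is a constant $z_1>0$ such that eventually*

$$\Pi(z<z_1)\le e^{-kN/(m^2\ln m)}.$$

No upper bound on $N$ is needed, and the supply of mutants $Nu$ may tend to zero or to infinity.

**Corollary.** *Fix $\delta$, a sufficiently large $m$, and $u$ with $(1+\delta)u_S\le u\le(1-\delta)u_H$. Every weak limit of $\Pi$ as $N\to\infty$ is carried by nonconstant periodic orbits of Eq. (4).*

### A. The two barriers

Put

$$
\Omega=\frac N{m^2},\qquad J=\frac{(c+P-S)^2}{\rho_D(R-P)}.
$$

The origin of (10) is as follows. Raising TFT to the frequency $z_s$ among defectors has probability about $e^{-J\Omega}$. In the other direction, AllC needs a time $\ln m/(\sigma\varepsilon)$ to reduce TFT to order $\varepsilon$. For most of this time successful defectors arrive at rate $pNu/2$. The two exponents agree when

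$$
\frac{pNu_S\ln m}{2\sigma\varepsilon}=J\Omega.\tag{11}
$$

We must prove that these routes are available from every state, and that no route is cheaper.

The hypotheses of Theorem 2, assumed from now on, imply

$$
\Omega\gg\ln^2m,\qquad\ln(N/u)=o(\Omega/\ln m).\tag{12}
$$

Call a time *short* if it is at most $(N/u)^K$. A set is *reached at cost $I$* if it is hit within a short time with probability at least $e^{-(I+o(1))\Omega}$, uniformly over the stated initial states. By the strong Markov property, costs of successive passages add.

Let $\mathcal D=\{x\le\eta\varepsilon,\ z\le\eta\varepsilon\}$ and $y_0=\varepsilon^2/\sqrt{\ln m}$.

**Lemma 1.** *(a) From any state, $\{z\ge z_0\}$ is reached at cost $J+K\eta$.*

*If in addition $u=o(\varepsilon^2)$, then:*

*(b) From any state, $\mathcal D\cup\{z\ge z_0\}$ is reached at cost $K\eta$.*

*(c) From $\{z\le\eta^2\varepsilon\}$, $\mathcal D$ is reached at cost zero.*

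*(d) From $\mathcal D$, the probability of leaving $\{x\le2\eta\varepsilon,\ z<z_s\}$ by time $t$ is at most $(1+Nt)e^{-(J-K\eta)\Omega}$.*

**Lemma 2.** *Let $u\ge(1+\delta)u_S$. There is $z_1>0$ such that, from any state with $z\ge z_0$ and for all $t$,*

$$
\Pr(z(t)<z_1)\le(1+Nt)e^{-(1+3\delta/4)J\Omega}+e^{-k\Omega/\ln m}.
$$

**Lemma 3.** *Let $u\le u_S$. From $\{z\ge z_0\}$, the set $\{y\le y_0\}$ is reached at cost zero.*

**Lemma 4.** *Let $u\le(1-\delta)u_S$. From $\{y\le y_0\}$, the set $\{z\le\eta^2\varepsilon\}$ is reached at cost $(1-\delta)(1+2\eta/p)J$.*

### B. Selection of the attractor

To prove Theorem 2(a), apply Lemmas 1(b), 3, 4 and 1(c) in turn. From any state, $\mathcal D$ is reached at cost $(1-\delta)J+K\eta$. Choose $\eta$ so that all the errors $K\eta$ are below $\delta J/4$, and put $t=e^{(1-\delta/2)J\Omega}$.

By repeated trials, $\mathcal D$ is hit before time $t$ except with probability $\exp(-e^{k\Omega})$. By Lemma 1(d), the process then stays within $K/m$ of AllD until time $t$, except with probability $e^{-k\Omega}$. Starting the process from $\Pi$ proves (a).

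For (b), take $t=e^{(1+\delta/2)J\Omega}$. By Lemma 1(a), $\{z\ge z_0\}$ is hit before time $t$ except with probability $\exp(-e^{k\Omega})$. Lemma 2 then gives the bound on $\Pi(z<z_1)$.

For smooth $f$ we have $\int Lf\,d\Pi=0$, and $Lf$ converges uniformly to the derivative of $f$ along the limiting flow. Any weak limit of $\Pi$ is therefore invariant under that flow. It is supported on $z\ge z_1$, where every orbit has $y\to0$ by Sec. III A. Its mean value of $y$ is thus zero. ∎

### C. Selection of the cycles

For every sufficiently large fixed $m$, and $u$ as in the corollary, $\Pi(z<z_1)\to0$ as $N\to\infty$. Otherwise we could choose a sequence with $m\to\infty$, and $N$ growing fast enough, that violates Theorem 2(b).

Any weak limit is therefore an invariant measure of Eq. (4) supported on $z\ge z_1$. By Poincaré recurrence almost every point is recurrent. In the plane, recurrent points are fixed or periodic. It remains to exclude an atom at the repelling fixed point of Theorem 1(a). For this step, constants may depend on $m$ and $u$.

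Choose a positive definite quadratic form $Q$ centered at the fixed point, with $\dot Q\ge kQ$ nearby. In that neighborhood $LQ\ge kQ+k/N$, and the squared jumps of $Q$ accumulate at rate at most $K(Q/N+N^{-3})$. Let $F=(Q+A/N)^{-1}$, with $A$ a large constant. Taylor's formula gives

$$
LF\le-kF^2(Q+1/N)+KF^3(Q/N+N^{-3})\le-k'F .
$$

Outside the neighborhood, $F$ and $LF$ are bounded. Hence $\int F\,d\Pi$ is bounded uniformly in $N$, which excludes an atom. ∎

## V. Conclusion and outlook

For long games the model has three widely separated mutation scales, $u_L\ll u_S\ll u_H$. Limit cycles exist from $u_L$ up to $u_H$, with the margins stated in Theorem 1. A large population nevertheless spends almost all its time defecting until $u$ reaches $u_S$. Beyond that point co-operation is selected over the strict equilibrium. The switch lies inside the region of coexistence, so it does not appear in the deterministic phase diagram.

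For the Moran process with the values used in [4], namely $T=5$, $R=3$, $P=1$, $S=0.1$ and $c=0.8$, we obtain

$$
u_H\approx\frac{0.119}{m^2},\qquad u_S\approx\frac{0.482}{m^3\ln m},\qquad u_L=m^{-2.5m}.
$$

These formulas are asymptotic, and we have no error bounds for a particular length such as $m=10$. We have not proved that the limit cycle is unique, nor that $u_L$ is the border for the Fermi process. Populations of order $(m\ln u)^2$ or smaller are also not covered. There the prefactors of the escape times should matter, and they would connect the present threshold with the rare-mutation results of [3].

## Appendix A: Escape from defection

We use two consequences of optional stopping throughout the appendices.

*Exit bound.* Suppose $F\ge0$ and $LF\ge\kappa F$ on a set with exit time $\tau$, where $\kappa\ge(N/u)^{-K}$. Then $e^{-\kappa(t\wedge\tau)}F(n(t\wedge\tau))$ is a submartingale. If $F$ is at most $e^{KN}F(n(0))$ up to and including the exit, there is a short time $t$ with

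$$
E[F(n(\tau));\ \tau\le t]\ge\tfrac12F(n(0)).\tag{A1}
$$

*Crossing bound.* Suppose $F\ge0$ and $LF\le0$ in a band of states. Let $q$ be the largest value of $F$ on entering the band, divided by its smallest value on the far side. Each attempt to cross succeeds with probability at most $q$. A crossing by time $t$ therefore has probability at most $(1+Nt)q$.

We now prove Lemma 1.

**Removing AllC.** On $\{x>\eta\varepsilon,\ z<z_0\}$ take $F=n_2/n_1$. The function $1/n_1$ is convex, and its jumps never have the opposite sign to those of $n_2$. By (5),

$$
LF\ge[(1-3u)(r_2-r_1)-Ku/x]F\ge kF .
$$

If $n_2=0$ initially, the next jump creates a defector with probability at least $ku$, and its mean waiting time is short. By (A1), the set $\{x\le\eta\varepsilon\}\cup\{z\ge z_0\}$ is hit in a short time with probability at least $(N/u)^{-K}$.

For $\eta\varepsilon\le x\le2\eta\varepsilon$ and $z<z_0$ we have $U_1/D_1\le1-k$. Apply the crossing bound to $(1-k)^{-n_1}$. The probability that $x$ climbs from $\eta\varepsilon$ past $2\eta\varepsilon$ by time $t$, before $z$ reaches $z_0$, is at most

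$$
(1+Nt)e^{-k\eta\varepsilon N}.
$$

Since $\varepsilon N\gg\Omega$, this can be added to or subtracted from the bounds below without changing them.

**Part (a).** For $x\le2\eta\varepsilon$ and $z\le z_0$, both $b_3$ and $d_3$ equal $\frac12+O(z+\varepsilon)$. By (1),

$$
\ln\frac{d_3}{b_3}=\psi(z)+O(\eta\varepsilon+z^2),\qquad\psi(z)=\frac{2(R-P)}{\rho_D}(z_s-z).\tag{A2}
$$

Note that $N\int_0^{z_s}\psi\,dz=J\Omega$. Define

$$
\theta(z)=\max(\psi(z),0)+\frac{K_1\eta\varepsilon^3}{(\varepsilon+z)^2},\qquad F=\exp\sum_{l=1}^{n_3}\theta(l/N).
$$

For a large constant $K_1$, (3) and (A2) give $D_3e^{-\theta}\le U_3e^{-\eta\varepsilon}$. For $z\le2z_s$ the margin comes from the second term of $\theta$, and for larger $z$ from $\psi\le-kz$. Successive values of $\theta$ differ by a factor $1+O(1/(\eta\varepsilon N))=1+o(\varepsilon)$. Thus

$$
\frac{LF}F=(e^\theta-1)\big[U_3(1+o(\varepsilon))-D_3e^{-\theta}\big]\ge k\eta\varepsilon\,\theta\,U_3\ge(N/u)^{-K}.
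$$

The total increase of $\ln F$ is at most $(J+K\eta)\Omega$, so (A1) proves (a). From $z\ge z_s$ the same argument gives cost $K\eta$.

**Part (b).** Now $u=o(\varepsilon^2)$. For $\eta\varepsilon\le z\le z_s$ we have $u/z=o(\varepsilon)$, and therefore

$$
\ln(D_3/U_3)\ge\psi(z)-K\eta\varepsilon.\tag{A3}
$$

For large $K_1$, the function $F=e^{-K_1\eta\varepsilon n_3}$ then satisfies the hypotheses of (A1) on this interval. The interval is left at cost $K\eta$. A downward exit enters $\mathcal D$ as soon as $x\le\eta\varepsilon$. After an upward exit, $z_0$ is reached at a further cost $K\eta$.

To ensure $x\le\eta\varepsilon$ at a downward exit, we carry out the removal and confinement of AllC with $\eta/2$ in place of $\eta$. This proves (b).

**Part (c).** In the band of (7), the squared jumps of $V_+$ accumulate at rate at most $K/n_3$, and $LV_+\le\dot V_+$ by concavity. Hence $\exp(k\eta^2\Omega V_+)$ is a supermartingale there for small $k$. The band is crossed within a short time with probability at most $e^{-k\eta^2\Omega}$. By (12), this is negligible compared with the probability $(N/u)^{-K}$ obtained in the removal step.

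**Part (d).** Let $n_0=\lceil\eta\varepsilon N\rceil$. By (A3), the scale function

$$
F=\sum_{l=n_0}^{n_3-1}\exp\sum_{i=n_0+1}^{l}\big[\psi(i/N)-K\eta\varepsilon\big]
$$

has $LF\le0$ for $n_0<n_3<Nz_s$. It equals $1$ at $n_0+1$ and is at least $e^{(J-K\eta)\Omega}$ at the upper end. The crossing bound completes the proof. ∎

## Appendix B: Lifetime of co-operation

We prove Lemma 2 with one supermartingale that controls every route across the strip $\varepsilon\ln m\le z\le z_0$.

Put $u_0=(1+\delta)u_S$. Choose $p''<p'<p$ with $(1+\delta)p''/p>1+3\delta/4$. For a large constant $A$, set

$$
\alpha=\frac{p''Nu_0}{2\sigma\varepsilon},\qquad a=A\max(1,Nu_0),\qquad\lambda=-\ln(1-p'),\qquad\lambda_n=\min\Big(\lambda,\frac a{n+1}\Big).
$$

Define

$$
h(n)=\exp\Big(-\sum_{l=0}^{n-1}\lambda_l\Big),\qquad F=e^{-\alpha V_-}h(n_2).
$$

Here $\alpha$ is of order $\Omega/\ln m$. By (12), both $\ln N$ and $a\ln m$ are $o(\alpha)$. Since $N/a\le1/u_0$,

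$$
0\le-\ln h\le Ka[1+\ln(N/a)]=o(\alpha).\tag{B1}
$$

In the strip, $LF/F$ is the sum of a contribution from each factor and a cross term.

**The first factor.** Jumps of $n_3$ occur at rate at most $Kn_3$ and change $V_-$ by $O(1/n_3)$. Other jumps change it by $O(1/N)$. Since $\alpha/n_3=o(\varepsilon)$, Taylor's formula and (6) bound this contribution by

$$
-\alpha\dot V_-+\frac{K\alpha^2}{n_3}\le-k\alpha y(1-y)+\alpha\varepsilon(\sigma+Kz_0).\tag{B2}
$$

**The cross term.** Exchanges between types 1 and 2 occur at rate at most $K(n_2+Nu)$, and change $\alpha V_-$ by $O(\alpha/N)$. Those between 2 and 3 occur at rate at most $Kz(n_2+Nu)$, and change it by $O(\alpha/(Nz))$. The relative change of $h$ is $O(\lambda_{n_2})$. The cross term is therefore at most

$$
K\frac\alpha N(n_2+Nu)\lambda_{n_2}\le K\alpha\Big(\frac aN+u\Big)=o(\alpha\varepsilon).
$$

**The second factor.** With $n=n_2$,

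$$
\frac{Lh}h=-U_2(1-e^{-\lambda_n})+D_2(e^{\lambda_{n-1}}-1).
$$

Suppose first that $y\le z_0$. Then $d_2/b_2=1-p+O(z_0)$, while $(1-p)e^\lambda<1$ and $\lambda_{n-1}\le(1+K/A)\lambda_n$. For large $A$ and small $z_0$ it follows that

$$
\frac{Lh}h\le-kn\lambda_n-\frac{Nu}2(1-Kz_0)(1-e^{-\lambda_n}),
$$

with $k$ independent of $A$. If $\lambda_n=\lambda$, the second term is at most $-(1-Kz_0)p'Nu_0/2$. Otherwise $n\lambda_n\ge a/2$, and the first term is at most $-Nu_0$ for large $A$. Since $p'>p''$, either bound outweighs (B2) when $z_0$ is small.

If $y>z_0$, then $D_2\le Kn(1-y)$, so $Lh/h\le Ka(1-y)$. The negative term in (B2) now dominates, because $a=o(\alpha)$ and $1-y\ge\varepsilon\ln m$.

In both cases $LF\le-k\alpha\varepsilon F\le-F/N$.

**Conclusion.** For $z\ge z_0/2$ we have $F\le F_0=(2e^B/z_0)^\alpha$. Let $\tau$ be the first time that $z<\varepsilon\ln m$. Until $\tau$ we have $LF\le-F/N+NF_0$, and hence

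$$
E\,F(n(t\wedge\tau))\le(1+Nt)F_0,\qquad E[F(n(t));\ t<\tau]\le(1+N^2)F_0 .
$$

By (B1) and (11), the first inequality gives

$$
\Pr(\tau\le t)\le(1+Nt)e^{-(1-o(1))\alpha\ln m}\le(1+Nt)e^{-(1+3\delta/4)J\Omega}.
$$

With $z_1=z_0e^{-B-2}/2$, the second gives $\Pr(z(t)<z_1,\ t<\tau)\le e^{-\alpha}$. ∎

## Appendix C: Reaching states with few defectors

Near the mixed fixed point there are of order $\varepsilon N\gg\Omega$ defectors, too many to remove directly at negligible cost. To prove Lemma 3 we show that the dynamics itself brings $y$ below $y_0$, with probability tending to one.

**Near the mixed fixed point.** Consider the set $\{|x-x^*|<\xi,\ y_0<y<\xi\}$, with $\xi$ a small constant. Give each state the weight $\mu=\rho\,\omega/(xyz)$, where $\omega=(x/z)^\nu$.

A selective jump $i\to j$ into $n$ comes from $n'=n+e_i-e_j$. The factors $n_i'n_j'$ in its rate cancel against $\mu(n')$. The selective part of $(\mu L)(n)/\mu(n)$ is thus exactly

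$$
\frac{(1-3u)N}{\rho\omega}\sum_{i\neq j}x_ix_j\big[(\rho\omega g_{ji})(n')-(\rho\omega g_{ji})(n)\big].
$$

The functions in brackets are smooth up to $y=0$. Expanding them, and adding mutation, gives a discrete form of (8):

$$
\frac{\mu L}{\mu}=-(1-3u)[\mathcal A+\nu(r_1-r_3)]+O\Big(\frac1N+\frac uy\Big).
$$

Here $\mathcal A\ge ky$ by (9), $r_1-r_3\ge k\varepsilon-Ky$, and $u/y_0=o(\varepsilon)$. For small fixed $\nu>0$ we obtain $\mu L\le-k\varepsilon\mu$.

Killing the process on exit only removes inflow terms. The probability of remaining in the set until time $t$ is therefore at most

$$
e^{-k\varepsilon t}\,\frac{\sum\mu}{\min\mu}\le N^Ke^{-k\varepsilon t}.
$$

So the set is left in a short time.

**Near the rest of the edge.** For each $\xi>0$ there is $\xi'\in(0,\xi)$ with the following property. Start from $y_0<y\le\xi'$ and $|x-x^*|\ge\xi$. With probability tending to one, $y$ leaves $(y_0,2\xi')$ within time $K\ln m$, while the state moves by less than $\xi/2$. If $x<x^*$, the exit is downward.

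Indeed, while $y>y_0$, the drift of $\ln y$ differs from the limiting value of $r_2$ by

$$
O\Big(\varepsilon+\frac u{y_0}+\frac1{Ny_0}\Big)=o\Big(\frac1{\ln m}\Big).
$$

Its variance per unit time obeys the same bound. By Doob's inequality, $\ln y$ stays within $o(1)$ of $\ln y(0)+\int r_2\,dt$ for a time $K\ln m$. Likewise, the displacement of the state is at most $K\int y\,dt+o(1)$.

As long as the displacement is below $\xi/2$, $r_2$ has the sign of $x-x^*$ and is bounded away from zero. Thus $y$ grows or decays exponentially, and $\int y\,dt\le K\xi'$ with $K$ independent of $\xi'$. A small $\xi'$ proves the property.

**Away from the edge.** Apply these two steps with $\xi<\min(z_0,z^*/4)$. They bring the process either to $y\le y_0$, or to a compact set on which $y$ and $z$ are bounded away from zero.

From any sequence of states in that set, extract a convergent subsequence. On bounded time intervals the process then converges in probability to the limiting flow, by Doob's and Gronwall's inequalities [18]. By Sec. III A, the limiting orbit tends to an edge point with $x<x^*$. The preceding step, with a smaller $\xi$ if necessary, then brings $y$ below $y_0$. As the sequence of states was arbitrary, the conclusion is uniform. ∎

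## Appendix D: Collapse of co-operation

To prove Lemma 4, put

$$
u_0=(1-\delta)u_S,\qquad\alpha=\frac{(p+2\eta)Nu_0}{2\sigma\varepsilon}.
$$

Then $\alpha\to\infty$, $\alpha=o(\Omega)$ and $Nu=o(\alpha)$. In this appendix constants may depend on $\eta$.

Let $\ell(x)$ be the value of $\ln(b_2/d_2)$ on the edge $y=0$ at $\varepsilon=0$. It satisfies $\ell(0)<0$ and $1-e^{-\ell(1)}=p$. We can therefore choose a smooth function $\lambda$ on $[0,1]$ with

$$
\lambda>\ell,\qquad kx\le\lambda(x)\le Kx,\qquad1-e^{-\lambda(1)}<p+\eta .
$$

On the region $\{y<y_1,\ z>\eta^2\varepsilon\}$ define $F=e^G$, where

$$
G=-\Lambda n_2+\alpha(B_1x-\ln z),\qquad\Lambda=\lambda(x)+B_2\alpha/N.
$$

We will take $y_1$ small, then $B_2$ large, and then $B_1$ large.

**The generator.** Write $[f]$ for the change of $f$ in a jump, and $n_2'$ for the new value of $n_2$. Then $[G]=-\Lambda[n_2]+H$, where

$$
H=-n_2'[\lambda]+\alpha\big(B_1[x]-[\ln z]\big).
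$$

Since $e^H\ge1+H$,

$$
e^{[G]}-1\ge\big(e^{-\Lambda[n_2]}-1\big)+e^{-\Lambda[n_2]}H .
$$

We sum this over all jumps, weighted by their rates, and obtain three contributions.

(i) The first term gives $(1-e^{-\Lambda})(D_2e^\Lambda-U_2)$. Because $\lambda>\ell$, for small $y_1$ this is at least

$$
kn_2x+kB_2\alpha y-\tfrac12Nu_0(1-e^{-\lambda(x)})-\tfrac12B_2\alpha u .
$$

(ii) The term $-n_2'[\lambda]$ gives at least $-K(y+\varepsilon)n_2x-Ku(n_2+1)$. This follows from

$$
|W_{31}-W_{13}|\le Kx(y+\varepsilon)+Ku,\quad W_{31}+W_{13}\le K(x+u),\quad W_{12}+W_{21}\le K(xy+u).
$$

(iii) For the remaining term, use $-[\ln z]\ge-[z]/z$. Since $u=o(\varepsilon z)$, Eqs. (1) and (2) give

$$
W_{31}-W_{13}\ge z\big\{(1-o(1))\sigma\varepsilon x-Kxy+ku\big\}.
$$

Exchanges between types 1 and 3 contribute at least $\alpha(B_1+1/z)$ times this quantity. The jumps $2\to3$ contribute at least $-K\alpha y$, and the jumps $1\to2$ at least $-KB_1\alpha x(y+u)$. The other two jumps contribute positively.

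Now $\alpha xy=o(n_2x)$, $un_2=o(\alpha y)$ and $\alpha u=o(Nu_0)$. Collecting terms,

$$
\begin{aligned}
\frac{LF}F\ge{}&n_2x\{k-Ky_1-o(1)\}+\alpha y\{kB_2-K\}\\
&+\tfrac12Nu_0\big\{(p+2\eta-o(1))\,x(1+B_1z)-(1-e^{-\lambda(x)})\big\}\\
&+\alpha u\{kB_1z-\tfrac12B_2\}.
\end{aligned}
$$

The first two brackets are positive for small $y_1$ and large $B_2$. The third is at least $kx$. Near $x=1$ this follows from the choice of $\lambda(1)$, and elsewhere from $\lambda\le Kx$ with $B_1$ large. The fourth is at least $1$ when $z\ge1/3$, again for large $B_1$. When $z<1/3$ we have $x>1/3$, and the third term dominates the fourth. Hence $LF\ge\alpha uF$ throughout the region.

**The exit.** Initially $y\le y_0$, so $G\ge-o(\Omega)$. Up to and including the exit, $G\le(1+o(1))\alpha\ln m$. We apply (A1), and show that exits through $y\ge y_1$ contribute negligibly to it.

If such an exit has $x\ge y_1/4$, then $G\le-kN$ there. If it has $x<y_1/4$, then $y-x$ must have crossed the band from $y_1/2$ to $3y_1/4$ while $y<y_1$. That band lies near the TFT vertex, where $r_2\le-k$. The drift of $y-x$ in it is at most

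$$
-ky+Kx(y+\varepsilon)+Ku\le-ky_1/4 .
$$

The crossing bound, applied to $e^{k'N(y-x)}$ with $k'$ small, gives this event probability at most $e^{-kN}$ in a short time.

Since $N\gg\Omega$, both contributions are negligible. The set $\{z\le\eta^2\varepsilon\}$ is therefore hit in a short time with probability at least $e^{-\alpha\ln m-o(\Omega)}$. By (11),

$$
\alpha\ln m=(1-\delta)(1+2\eta/p)J\Omega .\qquad∎
$$

## References

[1] A. J. McKane and T. J. Newman, Phys. Rev. Lett. **94**, 218102 (2005).

[2] R. Axelrod and W. D. Hamilton, Science **211**, 1390 (1981).

[3] L. A. Imhof, D. Fudenberg and M. A. Nowak, Proc. Natl. Acad. Sci. USA **102**, 10797 (2005).

[4] A. J. Bladon, T. Galla and A. J. McKane, Phys. Rev. E **81**, 066122 (2010).

[5] D. Fudenberg and L. A. Imhof, J. Econ. Theory **131**, 251 (2006); **140**, 229 (2008).

[6] D. F. P. Toupo, D. G. Rand and S. H. Strogatz, Int. J. Bifurcation Chaos **24**, 1430035 (2014); arXiv:1501.05715.

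[7] J. Tkadlec, C. Hilbe and M. A. Nowak, Proc. Natl. Acad. Sci. USA **120**, e2221080120 (2023); arXiv:2304.06134.

[8] M. A. Nowak, arXiv:2608.06147 (2026).

[9] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems* (Springer, New York, 1984).

[10] W. H. Sandholm and M. Staudigl, Math. Oper. Res. **43**, 1348 (2018).

[11] M. A. Nowak, A. Sasaki, C. Taylor and D. Fudenberg, Nature **428**, 646 (2004).

[12] A. J. Black, A. Traulsen and T. Galla, Phys. Rev. Lett. **109**, 028101 (2012).

[13] K. Binmore and L. Samuelson, Rev. Econ. Stud. **66**, 363 (1999).

[14] G. Ellison, Rev. Econ. Stud. **67**, 17 (2000).

[15] B. Hajek, Adv. Appl. Probab. **14**, 502 (1982).

[16] J. Hofbauer, Nonlinear Anal. **5**, 1003 (1981).

[17] S. Schecter, J. Differential Equations **60**, 131 (1985).

[18] T. G. Kurtz, J. Appl. Probab. **7**, 49 (1970).
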